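# Maximum Margin Two-Layer ReLU Networks Are Bayes Consistent Beyond Linear Separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logistic regression with a wide two-layer ReLU network and vanishing weight decay leads to the maximum margin network, which fits every training label, including the wrong ones. This classifier is known to overfit benignly in some models whose dimension $d$ exceeds the sample size $n$, and not to do so when $d=1$. We determine its behavior for $d^{1+\eta}\le n\le d^{2-\eta}$, where noisy data are not linearly separable. The input consists of a fixed number of informative coordinates and $d$ Gaussian coordinates. The joint law of the informative coordinates and the label is arbitrary, apart from a second moment condition. We prove that the clipped output of the network converges to $\mathbb E[y\mid x]$. The classifier is therefore Bayes consistent and calibrated, for nonlinear decision boundaries and input-dependent label noise. The proof combines an asymptotically tight dual certificate with a counting argument in which the training points are moved along the gradient of the network.

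## 1 Introduction

*Benign overfitting* means that a predictor fits noisy data exactly and still approaches the optimal risk. It is well understood for linear models [3, 18, 24, 31], and recent work treats linear regression with general norms [4, 20]. The theory extends to networks whose features stay fixed [13, 14, 22]. Such networks are limited in high dimensions: with $n\ll d^2$ spherical inputs, rotation invariant kernel methods learn only the affine part of the target [13].

The basic model of an interpolating classifier with learned features is the maximum margin two-layer network. It is the limit of regularized logistic regression as the weight decay vanishes [28]. Under smoothness and convergence assumptions, the analogous classifier is also the limit of gradient flow at infinite width [10]. Finding it is an $\ell_1$-minimization problem over the dictionary of all neurons [1], and there is no formula for the solution.

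Results on benign overfitting for two-layer classifiers with learned features [7, 11, 12, 17, 19, 30] assume that the dimension is at least of the order of the sample size. A linear function can then memorize the noise. In low dimensions, experiments indicate *tempered* overfitting, in which the excess risk stays positive [21]. This has been proved for $d=1$ [16, 19].

The closest work is that of Kornowski, Yehudai and Shamir [19]. For a constant target with randomly flipped labels, they prove tempered overfitting when $d=1$. They prove benign overfitting when $d\gtrsim n^2$, up to logarithms, and the flip probability is small. They study intermediate dimensions experimentally. To our knowledge, it has remained open whether the maximum margin network can be consistent under label noise when $n\gg d$.

### 1.1 Contribution

We answer this question positively for $d^{1+\eta}\le n\le d^{2-\eta}$. The result holds for every conditional label distribution that depends on finitely many coordinates. It needs no margin assumption, smoothness, or bound on the noise rate. It also identifies the limit of the network's output, and not only its sign.

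The proof has three parts. First, we find the norm needed to memorize the labels, up to a factor $1+o(1)$, together with a dual certificate. This is a sharp form, for the given labels, of the $\ell_1$-quotient property from compressive sensing [29]. The order of this norm was known up to logarithms for approximate memorization [6]. Second, we show that every nearly optimal network is close, on fresh inputs, to one of $e^{o(n)}$ fixed functions. Third, we show that its error is nearly uncorrelated with each of $e^{o(n)}$ fixed test functions.

Controlling all interpolators of nearly minimal norm is the strategy of [18, 31]. Those works use Gordon's theorem for Gaussian features, which does not apply to ReLU features. Our second step replaces it with a counting argument.

We also use ideas from spin glass theory. These are Lindeberg's method [8], Latała's interpolation [26], Chatterjee's derivation of multiple peaks from chaos [9], and the improved concentration of averages over orthogonal maximizers [15, 25]. We prove the versions that we need.

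## 2 Classification via Maximum Margin Networks

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for matrix norms, and $[u]=\max(-1,\min(u,1))$ for clipping. All limits are taken as $d\to\infty$, and "w.h.p." means with probability $1-o(1)$. Constants $c,C>0$ may depend on $\eta$ and on the law $P$ below. Terms $o(\cdot)$ and $O(\cdot)$ may depend on every parameter that is held fixed. The symbol $\mathbb E_x$ denotes expectation over a fresh example.

For a finite network $f(x)=\sum_j c_j(\langle w_j,x\rangle+b_j)_+$, let
$$\|f\|=\sum_j|c_j|\sqrt{|w_j|^2+b_j^2}.$$
This equals half the sum of the squared parameters once each neuron is optimally rescaled. Given examples $(x_i,y_i)_{i\le n}$, the inverse of the maximum margin is
$$R_n=\min\{\|f\|:\ y_if(x_i)\ge1\text{ for all }i\},$$
where the width is unrestricted.

**Definition 1 (Maximum Margin Network).** An estimator $\hat f$ is an *asymptotically maximum margin network* if $y_i\hat f(x_i)\ge1$ for all $i$ and $\|\hat f\|\le(1+o(1))R_n$.

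## 3 Low-Dimensional Labels

**Definition 2 (Data Model).** Fix $q$ and a law $P$ for $(z,y)\in\mathbb R^q\times\{\pm1\}$ with $\mathbb E|z|^2<\infty$. The input is $x=(z,g)$, where $g\sim\mathcal N(0,I_d)$ is independent of $(z,y)$. The examples are i.i.d.

This model contains Gaussian multi-index models with any link function. It also contains mixtures of isotropic Gaussians with fixed centers, such as noisy XOR clusters. The learning rule is rotation invariant, so it does not know which coordinates are informative.

Let $P_z$ be the law of $z$, and let $G$ be the matrix with rows $g_i$. Set
$$f^\star(z)=\mathbb E[y\mid z],\qquad \varepsilon=y-f^\star(z),\qquad A=\sqrt{n/d}.$$
Note that $y\varepsilon=|\varepsilon|$ and $\mathbb E[|\varepsilon|\mid z]=\mathbb E[\varepsilon^2\mid z]=1-f^\star(z)^2$.

We index normalized neurons by $\omega=(\theta,v)$. Here $v\in\mathbb S^{d-1}$ and $\theta=(\varsigma,a,b,\rho)$, with $\varsigma=\pm1$, $\rho\ge0$ and $|a|^2+b^2+\rho^2=1$. Put $w=\rho v$ and
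$$p_\omega(x)=\langle a,z\rangle+b+\langle w,g\rangle,\qquad \phi_\omega=\varsigma\,(p_\omega)_+ .$$
A network of norm at most $B$ has the form $f_\mu=B\int\phi_\omega\,d\mu$ for a probability measure $\mu$.

The Hermite expansion in $\langle v,g\rangle$ gives
$$\phi_\omega(x)=m_0(\theta,z)+m_1(\theta,z)\langle v,g\rangle+u_{\theta,z}(\langle v,g\rangle).\tag{1}$$
The function $u_{\theta,z}$ is $\rho$-Lipschitz and is orthogonal to affine functions under $\mathcal N(0,1)$. Also $|m_0|\le 2+|z|$ and $|m_1|\le1$. Both $m_1$ and $u_{\theta,z}\in L^2$ are 1-Lipschitz in $z$.

Fix an $n^{-3}$-net $\Theta$ of the values of $\theta$, of size at most $n^C$. We take it to be closed under flipping $\varsigma$ and to contain $(1,0,0,1)$. Let $T=\Theta\times\mathbb S^{d-1}$.

## 4 Theoretical Analysis

### 4.1 Generalization Error

**Theorem 1 (Consistency of Maximum Margin Networks).** *Fix $P$ as in Definition 2 and $\eta>0$, and suppose that $d^{1+\eta}\le n\le d^{2-\eta}$. Every asymptotically maximum margin network satisfies*
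$$\mathbb E_x\big|[\hat f(x)]-\mathbb E[y\mid x]\big|\longrightarrow0\quad\text{in probability}.$$
*Consequently, its classification error converges in probability to the Bayes error.*

**Remark 1.** For a constant target whose labels are flipped with any probability $p<1/2$, the clipped output tends to $1-2p$ and the clean test error tends to zero. This is the label model of [19]. Their inputs lie on the unit sphere, while ours are standard Gaussian.

**Remark 2.** The proof shows that $\hat f(x_i)\approx y_i$ at most training points in the noisy region; see (8). This is a nonlinear form of support vector proliferation [23]. The network is close to $\pm1$ at these points and close to $f^\star$ at fresh points of the same region.

### 4.2 Proof of Theorem 1

Let $\mathcal Z_\gamma=\{z:|f^\star(z)|\le1-\gamma\}$. Given a function $f_0$, define $\psi_{f_0}=\operatorname{sign}(f^\star-[f_0])$ on $\mathcal Z_\gamma$ and $\psi_{f_0}=\operatorname{sign}f^\star$ elsewhere. A pointwise comparison gives
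$$\mathbb E_x|f^\star-[\hat f]|\le 2\,\mathbb E_x\mathbf 1_{\mathcal Z_\gamma}\big|[\hat f]-[f_0]\big|+\mathbb E_x\,\psi_{f_0}\,(f^\star-[\hat f])+2\gamma.\tag{2}$$
Both error terms are controlled through a dual certificate.

**Definition 3 (Nonlinear Width).** For a finite measure $\nu$ on $\mathbb R^q$, let $X_\nu$ be the centered Gaussian field on $T$ with covariance
$$\int\mathbb E_g\big[u_{\theta,z}(\langle v,g\rangle)\,u_{\theta',z}(\langle v',g\rangle)\big]\,\nu(dz).$$
Set $\Gamma(\nu)=d^{-1/2}\,\mathbb E\max_TX_\nu$.

**Lemma 1 (Dual Certificate).** *If $\mathbb E\varepsilon^2=0$, then $R_n/A\to0$ in probability. Otherwise, for each $\delta\in(0,1)$ there are constants $\alpha_0\in(0,1]$ and $c_\delta,C_\delta>0$ with the following property. For large $d$ there are a deterministic $B\in[cA,CA]$ and a deterministic function $\alpha:\mathbb R^q\to[\alpha_0,C_\delta]$ such that*
$$\lambda=\alpha(z)\varepsilon,\qquad \nu(dz)=\mathbb E[\lambda^2\mid z]\,P_z(dz)$$
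*satisfy*
$$1\le\mathbb E\lambda^2\le2,\qquad \frac BA\,\Gamma(\nu)\le\mathbb E|\lambda|+\delta\alpha_0,\qquad R_n\le(1-c_\delta)B\ \text{ w.h.p.}$$

#### 4.2.1 Bounding the first error term

**Lemma 2 (Generalization Error, Term 1).** *Suppose $\mathbb E\varepsilon^2>0$, and fix $\gamma,r,\iota\in(0,1)$. There is a deterministic family $\mathcal G$ of at most $e^{\iota n}$ functions such that, with probability at least $1-r-o(1)$,*
$$\min_{f_0\in\mathcal G}\mathbb E_x\mathbf 1_{\mathcal Z_\gamma}\big|[\hat f]-[f_0]\big|\le C\sqrt r .$$

The idea is to move each training point slightly along a projected gradient of $\hat f$, with a random sign. If this gradient is large, the values of $\hat f$ at the moved points reveal order $n$ bits about the signs, because the original values were the labels. However, the moved data still confine $\hat f$ to a class described by far fewer bits. Comparing probabilities shows that the gradient must be small.

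#### 4.2.2 Bounding the second error term

**Lemma 3 (Generalization Error, Term 2).** *Suppose $\mathbb E\varepsilon^2>0$. For each $r>0$ there is $\iota>0$ such that the following holds. For every deterministic family $\Psi$ of at most $e^{\iota n}$ functions with values in $[-1,1]$, w.h.p.*
$$\max_{\psi\in\Psi}\mathbb E_x\,\psi\,(f^\star-[\hat f])\le r.$$

To prove the theorem when $\mathbb E\varepsilon^2>0$, take $\iota$ from Lemma 3, $\mathcal G$ from Lemma 2, and $\Psi=\{\psi_{f_0}:f_0\in\mathcal G\}$. With probability at least $1-r-o(1)$, the right side of (2) is at most $C\sqrt r+2\gamma$. Both $r$ and $\gamma$ are arbitrary.

If $\mathbb E\varepsilon^2=0$, then $\|\hat f\|/A\to0$ in probability. The 1-Lipschitz loss $|y-[\hat f]|$ vanishes on the sample, so its expectation tends to zero by (3) below.

Finally, the excess classification error is at most $\mathbb E_x|f^\star|\mathbf 1\{\hat ff^\star\le0\}\le\mathbb E_x|f^\star-[\hat f]|$. ∎

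## 5 Conclusion

For polynomial sample sizes strictly between $d$ and $d^2$, the maximum margin network learns any low-dimensional label distribution while memorizing the noise. The theorem concerns nearly global optima and gives no rate of convergence. The proof uses $n\ll d^2$ so that $n/d$ neurons span a small fraction of the input space. Larger sample sizes and non-Gaussian uninformative coordinates are not covered.

---

# Supplementary Material

## A Useful Tools and Definitions

We use the following standard tools in the forms given in [5, 27]: Gaussian concentration, the Gaussian Poincaré inequality, the bounds of Dudley and Sudakov, the inequalities of Hoeffding, McDiarmid and Efron–Stein, symmetrization, contraction, and the VC inequality. Throughout, the $\xi_i$ are independent uniform signs. Contraction gives
$$\mathbb E\sup_{\|f\|\le1}\Big|\frac1n\sum_i\xi_if(x_i)\Big|\le C/A.\tag{3}$$

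A nonzero vector $\beta\in\mathbb R^n$ is *flat* if $\|\beta\|_\infty\le|\beta|/(\sqrt d\log d)$.

A field $Y=\sum_iY_i$ on $T$ is *regular* if the $Y_i$ are independent and centered, and there are numbers $c_i$ such that:

- the sub-Gaussian norms of $Y_i(\theta,v)$ and $Y_i(\theta,v)-Y_i(\theta,v')$ are at most $c_i$ and $c_i|v-v'|$, respectively;
- $\sum_ic_i^2=O(1)$;
- $c_i=O(1/(\sqrt d\log d))$ for every non-Gaussian summand.

**Lemma 4 (Comparison of Maxima).** *Let $Y$ be regular and let $N\subset T$ be deterministic and nonempty. In this lemma, $C$ depends on the bound for $\sum c_i^2$.*

*(a) $\mathbb E\max|Y|^2\le Cd$. For fixed $h\in(0,1)$,*
$$\mathbb E\sup_{\theta,\,|v-v'|\le h}|Y(\theta,v)-Y(\theta,v')|\le(C\sqrt h+o(1))\sqrt d.$$

*(b) If $X$ is the centered Gaussian field with the covariance of $Y$, then $\mathbb E\sup_NY=\mathbb E\sup_NX+o(\sqrt d)$.*

*(c) If the covariances of two regular Gaussian fields differ by at most a fixed $s<1$, then their expected suprema over $N$ differ by at most $(Cs^{1/4}+o(1))\sqrt d$.*

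*Proof.* Part (a) follows from the tail form of Dudley's bound and a union bound over $\Theta$.

For the other parts, take an $h$-net of each $\theta$-slice of $N$. Let $F(Y)=(L\sqrt d)^{-1}\log\sum e^{L\sqrt d\,Y(\omega)}$, with the sum over the net. By (a), the expected difference between $F$ and the supremum is at most
$$\big(C\sqrt h+L^{-1}\log(3/h)+o(1)\big)\sqrt d.$$

Replace the non-Gaussian summands one at a time by Gaussian ones with the same covariance. The first two Taylor terms agree in expectation. The remainder is bounded by $CL^2d$ times Gibbs averages of $|Y_i|^3$. These have the form
$$\frac{\langle|Y_i|^3e^{tY_i}\rangle}{\langle e^{tY_i}\rangle}\le\langle|Y_i|^3e^{tY_i}\rangle\, e^{-t\langle Y_i\rangle},\qquad 0\le t\le L\sqrt d,$$
where $\langle\cdot\rangle$ is independent of $Y_i$. By Hölder's inequality their expectation is $O(c_i^3)$. The total error is $O(d\max c_i)=o(\sqrt d)$. Letting $L\to\infty$ and then $h\to0$ proves (b).

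In (c), Gaussian interpolation changes $\mathbb EF$ by at most $CLs\sqrt d$. Take $h=\sqrt s$ and $L=1/\sqrt s$. ∎

For fixed $\theta$, the covariance of $X_\nu(\theta,\cdot)$ is a power series $K_\theta(\langle v,v'\rangle)$. Its coefficients are nonnegative, and those of degree 0 and 1 vanish. Writing $|\nu|$ for the total mass,
$$|K_\theta(\varrho)|\le K_\theta(1)\varrho^2,\qquad K_\theta(1)\le\rho^2|\nu|.\tag{4}$$
The functional $\Gamma$ is increasing in $\nu$ and satisfies $\Gamma(t^2\nu)=t\Gamma(\nu)$. Lemma 4(a) and Sudakov's bound at $\theta=(1,0,0,1)$ give
$$c\sqrt{|\nu|}\le\Gamma(\nu)\le C\sqrt{|\nu|}.$$
By Lemma 4(c), moving the mass of $\nu$ by distances at most $h$ changes $\Gamma(\nu)$ by at most $(Ch^{1/4}+o(1))\sqrt{|\nu|}$.

**Lemma 5 (A Small Family of Subspaces).** *For $1\le D\le d$, there is a family $\mathcal U$ of at most $e^{CDd}$ subspaces of $\mathbb R^d$, each of dimension at most $D$, with the following property. For every $M\succeq0$, some $U\in\mathcal U$ satisfies $\|M^{1/2}P_{U^\perp}\|_{\rm op}^2\le C\operatorname{tr}(M)/D$.*

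*Proof.* Assume $\operatorname{tr}M=1$, and let $L$ be maximal with $2^L-1\le D$. Order the eigenvalues decreasingly. For $l<L$, let $V_l$ be the matrix of eigenvectors with indices in $[2^l,2^{l+1})$. Their eigenvalues are at most $2^{-l}$.

Approximate $V_l$ within $2^{l-L}$ in operator norm, using a fixed net of size $(3\cdot2^{L-l})^{2^ld}$. Let $U$ be spanned by the columns of these approximations. There are at most $e^{CDd}$ choices, and
$$\|M^{1/2}P_{U^\perp}\|_{\rm op}\le2^{-L/2}+\sum_{l<L}2^{-l/2}2^{l-L}\le C2^{-L/2}.\qquad∎$$

**Lemma 6 (Clipping with Asymmetric Multipliers).** *For fixed points $x_i$ and independent centered random variables $s_i$,*
$$\mathbb E\sup_{f\in\mathcal F}\sum_is_i[f(x_i)]\le\mathbb E\sup_{f\in\mathcal F}\sum_is_if(x_i).$$

*Proof.* It suffices to treat finite $\mathcal F$ and to remove one clipping at a time. Condition on the other multipliers, and let $f_s$ maximize $a(f)+s[f(x)]$, where $a(f)$ collects the other terms. Use one fixed best representative for each clipped value.

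Then $[f_s(x)]$ is nondecreasing in $s$, and hence so are $f_s(x)$ and $f_s(x)-[f_s(x)]$. Since $\mathbb Es=0$, it follows that $\mathbb E\,s\,(f_s(x)-[f_s(x)])\ge0$. ∎

## B Important Lemmata

For a uniformly bounded multiplier $\lambda=\alpha(z)\varepsilon$, define
$$Y(\omega)=n^{-1/2}\sum_i\lambda_i\,u_{\theta,z_i}(\langle v,g_i\rangle).\tag{5}$$
This field is regular and has the covariance of $X_\nu$, where $\nu(dz)=\mathbb E[\lambda^2\mid z]P_z(dz)$.

Let $N_\delta(Y)=\{\omega\in T:Y(\omega)\ge\max Y-\delta\sqrt d\}$. A subset of $T$ is *$\tau$-thin* if its directions $v$ can be covered by $e^{\tau d}$ balls of radius $\tau$.

**Lemma 7 (Few Near-Maximizers).** *Let $1\le|\nu|\le2$. The quantities $\rho_0$, $\delta(\tau)$ and $\Delta$ below do not depend on $\nu$ or $\alpha$.*

*(a) Let $Y$ be $X_\nu$ or the field (5). There is $\rho_0>0$, and for each $\tau>0$ there is $\delta(\tau)>0$, such that the following holds with probability at least $1-\tau-o(1)$. The set $N_{\delta(\tau)}(Y)$ is $\tau$-thin, and all its elements have $\rho\ge\rho_0$.*

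*(b) Let $X'$ be an independent centered Gaussian field with $\|X'(\omega)\|_2\le2$ and $\|X'(\theta,v)-X'(\theta,v')\|_2\le2|v-v'|$. There is a function $\Delta$, with $\Delta(t)\to0$ as $t\to0$, such that*
$$\mathbb E\max(X_\nu+tX')\le(\Gamma(\nu)+t\Delta(t)+o(1))\sqrt d .$$

*Proof.* (a) The maximum of $Y$ over any fixed set has variance $O(1)$. For (5) this follows from the Efron–Stein inequality, because $\mathbb E\sup_\omega\sum_iY_i(\omega)^2=O(1+\mathbb E\|G\|_{\rm op}^2/n)=O(1)$.

By Lemma 4(b,c), the expected maximum over $\{\omega:K_\theta(1)\le c_1\}$ is at most $(Cc_1^{1/4}+o(1))\sqrt d$. The overall expected maximum is at least $c\sqrt d$. Fix $c_1$ small. For small $\delta$, w.h.p. every element of $N=N_\delta(Y)$ has $K_\theta(1)>c_1$. By (4), it then has $\rho\ge\rho_0:=\sqrt{c_1/2}$.

Let $\tilde X$ be an independent copy of $X_\nu$. Then
$$\max(Y+t\tilde X)\ge\max Y-\delta\sqrt d+t\max_N\tilde X.$$
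The left side has mean $(\sqrt{1+t^2}\,\Gamma(\nu)+o(1))\sqrt d$. Taking $t=\sqrt\delta$ gives $\mathbb E\max_N\tilde X\le C\sqrt{\delta d}$. By Markov's inequality, $\mathbb E[\max_N\tilde X\mid Y]\le C\sqrt{\delta d}/\tau$ with probability at least $1-\tau$.

On each slice of $N$, (4) shows that the squared canonical distance of $\tilde X$ is at least $c_1\min_\pm|v\pm v'|^2$. Sudakov's bound covers the slice by $2\exp(C\delta d/\tau^4)$ balls of radius $\tau$. There are at most $n^C$ slices, so a small $\delta$ suffices.

(b) W.h.p. $\max|X'|\le C\sqrt d$. If $t<\delta(\tau)/(2C)$, the maximizer of $X_\nu+tX'$ then lies in $N=N_{\delta(\tau)}(X_\nu)$. By (a) and Lemma 4(a), $\mathbb E\max_N|X'|\le(C\sqrt\tau+o(1))\sqrt d$. The exceptional event contributes $o(\sqrt d)$, and $\tau$ is arbitrary. ∎

**Lemma 8 (Orthogonal Near-Maximizers).** *Fix $\theta$, points $z_1,\dots,z_n$, a flat unit vector $\beta$, and an integer $\ell=o(d)$. Let $H(v)=\sum_i\beta_iu_{\theta,z_i}(\langle v,g_i\rangle)$. Uniformly in $\theta$, the $z_i$ and $\beta$,*
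$$\mathbb E\max_{v_1,\dots,v_\ell\ \text{orthonormal}}\ \frac1\ell\sum_jH(v_j)\ge\mathbb E\max H-o(\sqrt d).$$

*Proof.* Fix $L\ge1$, $h\in(0,1/8)$ and $s_1\in(1/2,1)$. Let $\mu_G$ be the probability measure on the sphere with density proportional to $e^{L\sqrt dH}$.

Let $G^1,G^2$ be Gaussian matrices in which each row is shared with probability $s$ and is otherwise drawn independently. Draw $v^j\sim\mu_{G^j}$, and put $\varrho=\langle v^1,v^2\rangle$ and $\Phi(s,a)=\mathbb E_se^{ad\varrho^2}$.

*Small correlation.* The derivative $\partial_sΦ$ is the sum over $i$ of the difference between conditioning on row $i$ being shared and on its not being shared.

Let $\mu^j_{-i}$ be the Gibbs measures with term $i$ omitted, and let $t_i=L\sqrt d\beta_i=o(1)$. At $v^j$, the density of $\mu_{G^j}$ with respect to $\mu^j_{-i}$ is $1+t_iU^j+O(t_i^2)$. Here $U^j$ is $u_{\theta,z_i}(\langle v^j,g_i^j\rangle)$ minus its $\mu_{-i}^j$-average. The error bound holds in $L^4$ of the row, uniformly in $v^j$ and $\mu^j_{-i}$. Hence the $i$-th difference is
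$$\mathbb E\iint e^{ad\varrho^2}\big(t_i^2\operatorname{Cov}(U^1,U^2)+O(|t_i|^3)\big)\,d\mu^1_{-i}\,d\mu^2_{-i},$$
where the covariance is over a shared row.

Draw a second vector from each $\mu^j_{-i}$. By (4), the covariance is bounded by the average of the sum of the four squared overlaps between the two systems. These four overlaps have the same law. Hölder's inequality, applied to each term of the exponential series, therefore lets us replace each of them by $\varrho^2$.

Passing back from $\mu^j_{-i}$ to $\mu_{G^j}$ costs a factor $1+o(1)$. Since $\sum t_i^2=L^2d$, for $a\ge0$ we obtain
$$\partial_s\Phi\le5L^2\partial_a\Phi+o(d)\,\Phi .$$
At $s=0$ the two vectors are independent and uniform, so $\Phi(0,1/4)\le\sqrt2$. Integrating along $a=1/4-5L^2s$ gives $\Phi(s_0,1/8)\le e^{o(d)}$, where $s_0=1/(40L^2)$.

*Large correlation.* For fixed $b>0$ and $m=\lceil bd\rceil$, it follows that
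$$\mathbb E_{s_0}\varrho^{2m}\le(8m/d)^me^{o(d)}\le(9b)^m.$$
Apply the Hoeffding decomposition to $\int v^{\otimes2m}d\mu_G$ as a function of the rows. It shows that $s\mapsto\mathbb E_s\varrho^{2m}$ is a polynomial whose coefficients are nonnegative and sum to at most one.

Write $s_1^2=s_0^\vartheta$, with $\vartheta\in(0,1)$. Hölder's inequality gives $\mathbb E_{s_1^2}\varrho^{2m}\le(9b)^{\vartheta m}$. Choosing $b$ small, we get $\mathbb P_{s_1^2}(|\varrho|>h^2)\le e^{-bd}$.

*Selecting the vectors.* Given $G$, keep each row with probability $s_1$, resample the others, and draw $v$ from the resulting Gibbs measure. Since $u_{\theta,z}$ is centered, $\mathbb EH(v)=s_1\mathbb E\int H\,d\mu_G$.

Nonnegativity of relative entropy gives $\int H\,d\mu_G\ge(L\sqrt d)^{-1}\log\int e^{L\sqrt dH}dv$, where $dv$ is the uniform probability measure. Restrict the integral to a cap of radius $h$ around a maximizer. By Lemma 4(a),
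$$\mathbb E[\max H-H(v)]\le\big(C\sqrt h+L^{-1}\log(3/h)+C(1-s_1)+o(1)\big)\sqrt d .$$

Draw $\lfloor e^{bd/3}\rfloor$ such vectors, independently given $G$. W.h.p. all pairwise overlaps are at most $h^2$. Keep the better half, so that each retained gap $\max H-H(v)$ is at most twice the average gap.

Let $V$ be any subspace of dimension less than $\ell$. Its unit ball is covered by $(3/h)^\ell=e^{o(d)}$ balls of radius $h$. One of these contains the projections of at least $h^{-2}$ retained vectors. Their mean has norm at most $\sqrt2h$, so each of their projections has norm at most $4h$. Thus some unit vector in $V^\perp$ lies within $8h$ of a retained vector.

Choose $v_1,\dots,v_\ell$ successively in this way. By Lemma 4(a), the additional expected loss is at most $(C\sqrt h+o(1))\sqrt d$, including the exceptional event. Finally let $L\to\infty$, $s_1\to1$ and $h\to0$. ∎

**Lemma 9 (The Affine Part Is Negligible).** *Let $B\in[cA,CA]$, and let $\mathcal M$ be the set of probability measures on $T$ with $\mathbb E_x|\varepsilon f_\mu|\le\sqrt B$. For the field (5),*
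$$\mathbb E\sup_{\mu\in\mathcal M}\Big|\frac1n\sum_i\lambda_if_\mu(x_i)-\frac B{A\sqrt d}\int Y\,d\mu\Big|=o(1).$$

*Proof.* We bound the contributions of the first two terms of (1). By Hoeffding's inequality given the $z_i$,
$$\mathbb E\max_\theta\Big|\sum_i\lambda_im_0(\theta,z_i)\Big|=O(\sqrt{n\log n})=o(n/B).$$

Let $m(z)=\int m_1(\theta,z)v\,d\mu$. It remains to show that $\sum_i\lambda_i\langle m(z_i),g_i\rangle$ is $o(\sqrt{nd})$, uniformly on $\mathcal M$.

For fixed $z$, the function $F=(f_\mu-\mathbb E_gf_\mu)/B$ is 1-Lipschitz in $g$, and its linear part is $\langle m(z),g\rangle$. Thus
$$|m(z)|^3\le\|F\|_2^3\le\|F\|_1\|F\|_4^2\le C\,\mathbb E_g|f_\mu|/B .$$
Hence $\mathbb E\,\varepsilon^2|m(z)|\to0$ uniformly on $\mathcal M$.

Fix finitely many disjoint cells of diameter at most $h$ that cover all but $h$ of the mass of $P_z$. Cells on which $\varepsilon=0$ almost surely can be ignored. On each other cell, replace $m_1(\theta,\cdot)$ by its $\varepsilon^2$-weighted average. Outside the cells, replace it by zero. By Gaussian concentration and a union bound over $\Theta$, the expected uniform error is at most $C\|\lambda\|_\infty\sqrt{hnd}$.

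After this replacement, $m$ is a constant vector of norm $o(1)$ on each cell. The sum of $\lambda_ig_i$ over a cell has expected norm $O(\sqrt{nd})$. Letting $h\to0$ completes the proof. ∎

## C Proofs for the Generalization Results

### C.1 Proof of Lemma 1

For $\beta\in\mathbb R^n$, let $\|\beta\|_*=\max_\omega|\sum_i\beta_i\phi_\omega(x_i)|$, with the maximum over all neurons. Let $\nu_\beta=\sum_i\beta_i^2\delta_{z_i}$. Duality for exact interpolation of the labels gives
$$R_n\le\sup\Big\{\sum_i\beta_iy_i:\ \|\beta\|_*\le1\Big\}.$$

**Step 1: A uniform lower bound on the dual norm.** We claim that the following holds w.h.p. For every $\beta$, and every flat $\beta'$ obtained from $\beta$ by setting some entries to zero,
$$\|\beta\|_*\ge\sqrt d\,\big(\Gamma(\nu_{\beta'})-o(1)|\beta'|\big)-d^{1/2-\eta/5}|\beta|.\tag{6}$$

Condition on the $z_i$, put $\ell=\lceil d^{1-\eta/2}\rceil$, and define
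$$S_\theta(\beta)=\max_{v_1,\dots,v_\ell\ \text{orthonormal}}\frac1\ell\sum_{j,i}\beta_i\big(\phi_{\theta,v_j}(x_i)-m_0(\theta,z_i)\big).$$
Write $-\theta$ for $\theta$ with $\varsigma$ flipped. The terms $m_0$ cancel in the average, so $\|\beta\|_*\ge(S_\theta(\beta)+S_{-\theta}(\beta))/2$.

By orthonormality, $S_\theta(\beta)$ is $|\beta|/\sqrt\ell$-Lipschitz in $G$. Apply Gaussian concentration and a union bound over $\Theta$ and an $n^{-3}$-net of unit vectors $\beta$. Both $S_\theta$ and its mean are $Cn$-Lipschitz in $\beta$ w.h.p. Hence, uniformly,
$$|S_\theta(\beta)-\mathbb ES_\theta(\beta)|\le C\sqrt{n\log n/\ell}\,|\beta|\le d^{1/2-\eta/5}|\beta|.$$

For deterministic $\beta$ and $\beta'$, Jensen's inequality gives $\mathbb ES_\theta(\beta)\ge\mathbb ES_\theta(\beta')$. The linear term of (1) contributes at most $|\beta'|\sqrt{d/\ell}$ to the latter. Lemmas 8 and 4(b) now give
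$$\mathbb ES_{\pm\theta}(\beta')\ge\mathbb E\max_vX_{\nu_{\beta'}}(\theta,v)-o(\sqrt d)|\beta'|.$$
By Gaussian concentration, for some $\theta\in\Theta$ the expectation on the right is at least $\sqrt d\,\Gamma(\nu_{\beta'})-C|\beta'|\sqrt{\log n}$. This proves (6).

**Step 2: Removing large entries.** W.h.p., $3d/4\le|g_i|^2\le2d$ and $|\langle g_i,g_j\rangle|\le C\sqrt{d\log d}$ for all $i\ne j$.

Let $S$ be a set of at most $s_0=\lfloor d/\log^3d\rfloor$ indices, and put $b=C\log d\sqrt{|S|/d}\le1/4$. By Hoeffding's and Markov's inequalities, there are signs for which $w=d^{-1}\sum_{j\in S}\xi_jg_j$ satisfies
$$|w|\le b,\qquad \Big|d^{-1}\sum_{j\in S\setminus\{i\}}\xi_j\langle g_j,g_i\rangle\Big|\le b\quad\text{for all }i.$$
The network $(|\langle w,g\rangle|-b)_+$ has norm at most $3b$. It is at least $1/4$ on $S$ and vanishes at all other training points.

Now let $\|\beta\|_*\le1$. Treating positive and negative entries separately gives
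$$\sum_{i\in S}|\beta_i|\le C\log d\,\sqrt{|S|/d}\qquad(|S|\le s_0).\tag{7}$$
Hence the $s_0$ largest entries have Euclidean norm at most $C\log^{3/2}d/\sqrt d$. Every other entry is at most $C\log^{5/2}d/d$ in magnitude. If the other entries had norm above $\log^4d/\sqrt d$, they would form a flat vector, and (6) would contradict $\|\beta\|_*\le1$. Therefore $|\beta|\le2\log^4d/\sqrt d$.

Obtain $\beta'$ by setting the $\lceil d^{1+\eta/3}\rceil$ largest entries to zero. Applying (7) in blocks gives $\|\beta-\beta'\|_1=O(d^{\eta/3}\log^3d)=o(A)$. Also $\|\beta'\|_\infty\le d^{-1-\eta/7}$.

If $|\beta'|\le1/(\sqrt d\log d)$, then $\sum\beta_iy_i=o(A)$. Otherwise $\beta'$ is flat, and (6) yields
$$|\beta'|\le C/\sqrt d,\qquad\Gamma(\nu_{\beta'})\le(1+o(1))/\sqrt d .$$

**Step 3: The dual value.** Fix $h>0$. Bounded ramp functions are differences of two ReLUs, and their ridge combinations are dense in $L^2(P_z)$. Choose a fixed bounded network $f_h(z)$ with $\mathbb E(f_h-f^\star)^2\le h$. W.h.p.,
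$$\sum_i\beta_i'f^\star(z_i)\le\|f_h\|+\|f_h\|_\infty\|\beta-\beta'\|_1+|\beta'|\sqrt{2hn}\le C\sqrt h\,A .$$

Choose finitely many disjoint cells $Z_j$ of diameter at most $h$ that cover all but $h$ of the mass of $P_z$. Put $\sigma_j^2=\mathbb E\varepsilon^2\mathbf 1_{Z_j}$ and $b_j^2=\nu_{\beta'}(Z_j)$. By Cauchy–Schwarz and the law of large numbers,
$$\sum_i\beta'_i\varepsilon_i\le\sqrt n\sum_jb_j\sigma_j+C\sqrt h\,A .$$
If $\mathbb E\varepsilon^2=0$, this proves $R_n\le C\sqrt hA$ w.h.p. for every $h$, as required.

Otherwise, consider functions $a\ge0$ that are constant on each cell and vanish outside the cells with $\sigma_j>0$. Let $\nu^a(dz)=a^2\,\mathbb E[\varepsilon^2\mid z]P_z(dz)$, and define
$$J=\sup_{a\ne0}\frac{\mathbb E\,a\varepsilon^2}{\Gamma(\nu^a)}.$$
For small $h$ we have $c\le J\le C$.

Take $a=b_j/\sigma_j$ on each cell with $\sigma_j>0$. Then $\mathbb Ea\varepsilon^2=\sum b_j\sigma_j$. The measure $\nu^a$ arises from a restriction of $\nu_{\beta'}$ by moving mass within cells, so $\Gamma(\nu^a)\le(1+Ch^{1/4})/\sqrt d$. We conclude that $R_n\le(J+C_1h^{1/4})A$ w.h.p., for a constant $C_1$. Set $B=(J+2C_1h^{1/4})A$.

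**Step 4: The multiplier.** Choose $a$ whose ratio is within $h$ of $J$, normalized by $|\nu^a|=1$. It is bounded by $\max_{\sigma_j>0}1/\sigma_j$. Set $\alpha=(a^2+\alpha_0^2)^{1/2}$.

Then $\nu\le\nu^a+\alpha_0^2P_z$, so Lemma 7(b) gives $\Gamma(\nu)\le\Gamma(\nu^a)+\alpha_0\Delta(\alpha_0)+o(1)$. Since $\mathbb E|\lambda|\ge\mathbb Ea\varepsilon^2$,
$$\frac BA\Gamma(\nu)\le\mathbb E|\lambda|+Ch^{1/4}+C\alpha_0\Delta(\alpha_0).$$
Take $h=\alpha_0^8$ with $\alpha_0$ small. ∎

### C.2 Reduction to the Finite Net

In the remaining proofs, $B$ and $\lambda$ come from Lemma 1, and $Y$ is the field (5).

Round each $\theta$ in $\hat f$ to $\Theta$, and multiply the network by $1+1/n$. W.h.p. $\max_i|x_i|\le n$, so this preserves the margin constraints. It changes $\hat f$ by $o(1)$ in $L^2$ and leaves its norm below $B$. We may therefore assume that $\hat f=f_\mu$, with $\mu$ supported on $T$.

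The loss $(y\hat f)_-$ vanishes on the sample. By (3), its expectation is bounded in probability. Moreover $\mathbb E[|\varepsilon f|\mid x]\le4\,\mathbb E[(yf)_-\mid x]$ for every $f$. Hence $\mu\in\mathcal M$ w.h.p.

### C.3 Proof of Lemma 2

Given $\gamma,r,\iota$, choose the constants
$$\iota_1,\quad 1/K,\quad\kappa,\quad t,\quad\tau,\quad\delta_1,\quad\delta$$
in this order, each sufficiently small in terms of the earlier ones. In particular, $3\delta_1\le\delta(\tau)$. Apply Lemma 1 with this $\delta$.

Let $I=\{i:z_i\in\mathcal Z_\gamma\}$, $D=\lfloor\iota_1A^2\rfloor$ and $k=\lceil KA^2\rceil$. Note that $k=o(d)$. Write $N_s(G)$ for $N_s(Y)$ as a function of $G$. Gradients are taken in $g$, with derivative $\mathbf 1\{p>0\}$ for $p_+$.

**Step 1: Complementary slackness.** Since $\lambda_i=|\lambda_i|y_i$, Lemmas 1 and 9 and the concentration of $\max Y$ give, w.h.p.,
$$\frac B{A\sqrt d}\int(\max Y-Y)\,d\mu+\frac1n\sum_i|\lambda_i|\,(y_i\hat f(x_i)-1)\le2\delta\alpha_0 .$$
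Both terms are nonnegative, and $|\lambda_i|\ge\alpha_0\gamma$ on $I$. Therefore
$$\mu(N_{\delta_1}(G)^c)\le\tau^2,\qquad\frac1n\sum_{i\in I}|\hat f(x_i)-y_i|\le\tau.\tag{8}$$

We also work on the event of Lemma 7(a), and on the following events, which hold w.h.p. First, $\|G\|_{\rm op}\le2\sqrt n$ and $\sum|z_i|^2\le Cn$. Second, by the VC inequality, every slab $\{|p_\omega|\le\rho h\}$ with $\rho>0$ contains at most $hn+C\sqrt{nd}$ training points.

Consequently, for $Q$ equal to either the empirical or the population law of $x$,
$$\int Q(|p_\omega|\le h)\,d\mu(\omega)\le h/\rho_0+\tau.\tag{9}$$

**Step 2: A code for the projected gradient.** Draw $\omega_1,\dots,\omega_k$ independently from $\mu$, as in Maurey's sampling argument [2]. Set $f_k=(B/k)\sum_j\phi_{\omega_j}$.

Perturb the directions to $\tilde v_j=v_j+\kappa\zeta_j/\sqrt d$, with independent standard Gaussian vectors $\zeta_j$. Let $W$ and $\tilde W$ have rows $\rho_jv_j$ and $\rho_j\tilde v_j$. Let $\tilde p_j$ be $p_{\omega_j}$ with $\tilde v_j$ in place of $v_j$. W.h.p., $\|\tilde W-W\|_{\rm op}\le2\kappa$ and $|\tilde v_j|\le3$.

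Fix a smooth increasing function $\chi$ that equals 0 below $-\sqrt\kappa$, equals 1 above $\sqrt\kappa$, and has $\chi'\le1/\sqrt\kappa$. Define
$$e^\circ(x)=\frac Bk\sum_j\varsigma_j\,\chi(\tilde p_j(x))\,\rho_j\tilde v_j .$$

Let $M=\int ww^\top d\mu$. Apply Lemma 5 to $M+W^\top W/k$ to obtain $U_1$. Apply it again to the empirical second moment matrix of $P_{U_1^\perp}e^\circ(x_i)$ to obtain $U_2$. Let $\Pi$ be the projection onto $(U_1+U_2)^\perp$, and put $e=\Pi e^\circ$ and $e_i=e(x_i)$. With $\Lambda=C/\sqrt{\iota_1}$,
$$\|M^{1/2}\Pi\|_{\rm op}\le\frac\Lambda B,\qquad\|W\Pi\|_{\rm op},\ \|\tilde W\Pi\|_{\rm op}\le\frac{\Lambda\sqrt k}B,\qquad\max_{|v|=1}\sum_i\langle v,e_i\rangle^2=O(d).\tag{10}$$
For the last bound, note that $|P_{U_1^\perp}e^\circ|\le\Lambda$ and $n/D=O(d)$.

The *code* is $\mathfrak c=((\theta_j,\tilde v_j)_{j\le k},U_1,U_2)$, and it determines $e$. Call a code *admissible* if $|\tilde v_j|\le3$ for all $j$ and $\|\tilde W\Pi\|_{\rm op}\le\Lambda\sqrt k/B$.

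For an admissible code, $|e|\le\Lambda$ everywhere. The derivative of $e$ along the range of $\Pi$ is the symmetric matrix
$$S(x)=\frac Bk\,\Pi\tilde W^\top\operatorname{diag}\big(\varsigma_j\chi'(\tilde p_j(x))\big)\tilde W\Pi .$$
It has rank at most $k$, so
$$\|S\|_{\rm op}\le\frac{\Lambda^2}{B\sqrt\kappa}=O(1/A),\qquad\|S\|_F^2\le CK\Lambda^4/\kappa.\tag{11}$$

Let $\mathrm{err}(x)=|\Pi\nabla\hat f(x)-e(x)|$. We pass from $\Pi\nabla\hat f$ to $e$ in three stages.

- Replacing $\nabla\hat f$ by $\nabla f_k$ has expected squared error at most $B^2/k\le C/K$.
- Replacing $\mathbf 1\{p_{\omega_j}>0\}$ by $\chi(\tilde p_j)$ has squared error at most $\Lambda^2$ times the fraction of indices at which they differ, by (10). They can differ only if $|p_{\omega_j}|\le2\sqrt\kappa$ or $|\tilde p_j-p_{\omega_j}|>\sqrt\kappa$. By (9) and Chebyshev's inequality, the expected fraction under either $Q$ is at most $C(\sqrt\kappa+\tau)$.
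- Replacing $W$ by $\tilde W$ has squared error at most $C/K$.

The expectation of $\mathbb E_x(\hat f-f_k)^2$ is also at most $C/K$. By Markov's inequality, with probability at least $1-r$, all the events above hold and
$$\int\mathrm{err}^2\,dQ\le r/4\ \text{ for both }Q,\qquad\mathbb E_x(\hat f-f_k)^2\le r,\qquad\#\{j:\omega_j\notin N_{\delta_1}(G)\}\le\tau k.\tag{12}$$

Let $\mathcal B$ be the event that all of this holds and, in addition,
$$\frac1n\sum_{i\in I}\min(|e_i|^2,1)\ge r.\tag{13}$$
Steps 3 and 4 show that $\mathbb P(\mathcal B)\to0$. In both steps we condition on all the $(z_i,y_i)$.

**Step 3: Moving the data.** For signs $\xi\in\{\pm1\}^I$, define $G'=\mathsf T_{\mathfrak c,\xi}(G)$ by $g_i'=g_i+t\xi_ie(z_i,g_i)$ for $i\in I$. The other rows are unchanged. Write $x_i'=(z_i,g_i')$. We establish three properties on $\mathcal B$.

*(i) The network reveals the signs.* By Cauchy–Schwarz and (10),
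$$|\hat f(x_i')-\hat f(x_i)-t\xi_i\langle\nabla\hat f(x_i),e_i\rangle|\le t\Lambda^2\,\mu\big(|p_\omega(x_i)|\le|\langle w,e_i\rangle|\big)^{1/2}.$$
Also $\mu(|\langle w,e_i\rangle|>\tau)=o(1)$ by (10). Hence (9) bounds the average of the right side by $Ct\Lambda^2\sqrt\tau$.

Furthermore, $\langle\nabla\hat f(x_i),e_i\rangle\ge(|e_i|^2-\mathrm{err}(x_i)^2)/2$. Using (8), (12) and (13), we find that for every $\xi$,
$$\frac1n\sum_{i\in I}\xi_i\Big[\frac{\hat f(x_i')-y_i}t\Big]\ge\frac r2-\frac r8-\frac\tau t-C\Lambda^2\sqrt\tau\ge\frac r4.\tag{14}$$

*(ii) The near-maximizers are stable.* Split each summand of $\sqrt n\,(Y(\omega;G')-Y(\omega;G))$ into its odd and even parts in $\xi_i$. Put $s_i=\langle v,e_i\rangle$, so that $\sum s_i^2=O(d)$.

The odd part of summand $i$ is $O(|s_i|)$. Apply Hoeffding's inequality on an $n^{-3}$-net of $T$. For all but an $o(1)$ fraction of the signs, the sum of the odd parts is $O(d\sqrt{\log n})$ uniformly in $\omega$.

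The even part is also $O(|s_i|)$. It vanishes unless $\rho>0$ and $|p_\omega(x_i)|\le\rho|s_i|$, because $u_{\theta,z}$ is affine on each side of its kink. Separate the indices with $|s_i|>h$, and use the slab bound for the others. The sum of the even parts is
$$O\big(d/h+h^2n+h\sqrt{nd}\big).$$
For $h=A^{-2/3}$ this is $o(\sqrt{nd})$.

Thus $\max|Y(\cdot\,;G')-Y(\cdot\,;G)|=o(\sqrt d)$ for all but an $o(1)$ fraction of the signs. For these signs,
$$N_{\delta_1}(G)\subset N_{2\delta_1}(G')\subset N_{3\delta_1}(G).\tag{15}$$

*(iii) Little Gaussian measure is lost.* For every admissible code, the map $\mathsf T_{\mathfrak c,\xi}$ is injective. Indeed, it fixes the components in $\ker\Pi$. By (11), it perturbs the identity on the other components by a map with Lipschitz constant $o(1)$.

Let $\pi$ be the density of $G$. Expanding the log-determinant gives
$$\log\frac{\pi(G')\det D\mathsf T_{\mathfrak c,\xi}(G)}{\pi(G)}\ge t\sum_{i\in I}\xi_i\big(\operatorname{tr}S(x_i)-\langle g_i,e_i\rangle\big)-C_2t^2n,$$
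where $C_2=CK\Lambda^4/\kappa$. The sum is odd in $\xi$. So, for at least half of the signs,
$$\pi(G)\le e^{C_2t^2n}\,\pi(G')\det D\mathsf T_{\mathfrak c,\xi}(G).\tag{16}$$

**Step 4: Counting.** Call a matrix $G'$ *good* if $\|G'\|_{\rm op}\le3\sqrt n$ and $N'=N_{2\delta_1}(G')$ is $\tau$-thin. Define
$$Z(G',\xi)=\sup_{\mu':\ \mu'(N')\ge1-\tau}\ \frac1n\sum_{i\in I}\xi_i\Big[\frac{f_{\mu'}(x_i')-y_i}t\Big].$$

Fix a good $G'$, and let $\xi$ be uniform. Contraction and thinness give
$$\mathbb E_\xi\max_{\omega\in N'}\Big|\sum_{i\in I}\xi_i\phi_\omega(x_i')\Big|\le C\big(\sqrt n+\|G'\|_{\rm op}\sqrt{\tau d}+\tau\|G'\|_F\big)\le C\sqrt{\tau nd}.$$
Over all of $T$, the corresponding bound is $C\sqrt{nd}$. A second contraction gives $\mathbb E_\xi Z\le C\sqrt\tau/t\le r/8$. By McDiarmid's inequality,
$$\mathbb P_\xi\big(Z(G',\xi)\ge r/4\big)\le e^{-r^2n/128}.\tag{17}$$

Next we bound the density of the code. Let $\pi_\kappa$ be the density of $\mathcal N(0,\kappa^2I_d/d)$. For $N\subset T$, let $\pi_N(u)=\sup_{(\theta,v)\in N}\pi_\kappa(u-v)$, and define
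$$E_N(\mathfrak c)=\sum_{J\subset\{1,\dots,k\},\ |J|\le\tau k}\ \prod_{j\notin J}\pi_N(\tilde v_j)\prod_{j\in J}\pi_T(\tilde v_j).$$
This function increases with $N$. Given $G$, the density of the code restricted to $\mathcal B$ is at most $E_{N_{\delta_1}(G)}$. The reference measure $d\mathfrak c$ is Lebesgue measure in the $\tilde v_j$ and counting measure in the other entries.

We use the inequality $|u-v|^2\ge(1-h)|u|^2-|v|^2/h$. Taking $h=1/2$ gives $\int\pi_T\le e^{Cd/\kappa^2}$. Taking $h=\tau$ around each center of a cover gives $\int\pi_N\le e^{C\tau d/\kappa^2}$ for $\tau$-thin $N$. For such $N$,
$$\int E_N\,d\mathfrak c\le(2|\Theta|)^k|\mathcal U|^2e^{C\tau kd/\kappa^2}\le\exp\big(Cn(\iota_1+K\tau/\kappa^2)\big).\tag{18}$$

Suppose $(G,\mathfrak c)$ occurs on $\mathcal B$. At least a third of the signs satisfy (14), (15) and (16). For these signs, $G'$ is good, since $t\Lambda\le1$. They also satisfy $Z(G',\xi)\ge r/4$ and $E_{N_{\delta_1}(G)}\le E_{N_{2\delta_1}(G')}$.

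For each fixed admissible $\mathfrak c$ and each $\xi$, change variables from $G$ to $G'$. Then (17) and (18) give
$$\begin{aligned}\mathbb P(\mathcal B)&\le3e^{C_2t^2n}\int_{G'\text{ good}}\pi(G')\ \mathbb P_\xi\big(Z(G',\xi)\ge r/4\big)\int E_{N_{2\delta_1}(G')}\,d\mathfrak c\;dG'\\&\le3\exp\Big(n\big(C_2t^2+C\iota_1+CK\tau/\kappa^2-r^2/128\big)\Big).\end{aligned}$$
By the order in which the constants were chosen, this tends to zero.

**Step 5: Passing to fresh inputs.** With probability at least $1-r-o(1)$, the events of Steps 1 and 2 hold and (13) fails. For an admissible code, let
$$\bar x=(z,g-\Pi g),\qquad F(x)=\mathbf 1_{\mathcal Z_\gamma}(z)\min(|e(x)|^2,1),\qquad\bar F=\mathbb E[F\mid\bar x].$$
The nets below have mesh $n^{-10}$ in the continuous parameters. This changes every sample or population average under consideration by $o(1)$.

By (11), $F$ is $O(1/A)$-Lipschitz in $\Pi g$. For a fixed code, the sample mean of $F-\bar F$ is therefore sub-Gaussian with variance proxy $O(1/(nA^2))$. The admissible codes have a net of size $e^{O(n\log n)}$, and $A^2\ge d^\eta$. So w.h.p. this sample mean is $o(1)$ for all admissible codes.

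The function $\bar F$ does not change when the $\tilde v_j$ are jointly rotated within the range of $\Pi$. Given $\Pi$, we may thus assume that they lie in a fixed subspace of dimension at most $k+2D$. The functions $\bar F$ then have a net of size
$$|\mathcal U|^2e^{O(k^2\log n)}\le e^{C\iota_1n},$$
because $k^2=O(nd^{-\eta})$. Hoeffding's inequality and a union bound now give $\mathbb E_x\bar F\le r+C\sqrt{\iota_1}+o(1)\le2r$.

Given $\bar x$, the bounded variable $|e|$ has variance $o(1)$. The Gaussian Poincaré inequality therefore gives
$$\mathbf 1_{\mathcal Z_\gamma}\min\big(\operatorname{Var}(\hat f\mid\bar x),1\big)\le2\bar F+2\,\mathbb E[\mathrm{err}^2\mid\bar x]+o(1).$$
Let $f_0=\mathbb E[f_k\mid\bar x]$. Together with (12), this yields $\mathbb E_x\mathbf 1_{\mathcal Z_\gamma}|[\hat f]-[f_0]|\le C\sqrt r$.

The same rotation argument shows that the functions $f_0$ have a deterministic $o(1)$-net $\mathcal G$ in $L^2$, of size $e^{C\iota_1n}\le e^{\iota n}$. ∎

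### C.4 Proof of Lemma 3

Fix $t\in(0,1)$, and apply Lemma 1 with a value of $\delta$ chosen below. For $\psi\in\Psi$, define
$$F_\psi=\sup_{\mu'\in\mathcal M}\Big\{\frac1n\sum_i(\lambda_i+t\psi(x_i))\,[f_{\mu'}(x_i)]-t\,\mathbb E_x\psi\,[f_{\mu'}]\Big\}.$$

**Step 1: The expectation.** Take $2n$ independent examples and independent signs $\xi_i$, and set
$$s_i=\lambda_i\mathbf 1\{\xi_i=1\}+t\xi_i\psi(x_i).$$
Regard the examples with $\xi_i=1$ as the sample and the others as a ghost sample. In expectation, their numbers differ from $n$ by $O(\sqrt n)$, and all summands are bounded. Jensen's inequality over the ghost sample gives
$$\mathbb EF_\psi\le\mathbb E\sup_{\mu'\in\mathcal M}\frac1n\sum_{i\le2n}s_i[f_{\mu'}(x_i)]+o(1).$$
Since $\mathbb E[s_i\mid x_i]=0$, Lemma 6 removes the clipping.

The proof of Lemma 9 applies unchanged to the multipliers $\lambda_i\mathbf 1\{\xi_i=1\}$. It reduces their contribution to a regular field $Y_1$ with the covariance of $X_\nu$.

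For the multipliers $\xi_i\psi(x_i)$, the term $m_0$ is negligible by the same Hoeffding bound. What remains is
$$Y_2(\omega)=n^{-1/2}\sum_{i\le2n}\xi_i\psi(x_i)\big(\phi_\omega(x_i)-m_0(\theta,z_i)\big).$$
The fields $Y_1$ and $Y_2$ are uncorrelated, because $\mathbb E[\lambda\mid x]=0$. The field $Y_1+tY_2$ is regular. By Lemmas 4(b), 7(b) and 1, uniformly in $\psi$,
$$\mathbb EF_\psi\le\frac BA\big(\Gamma(\nu)+t\Delta(t)\big)+o(1)\le\mathbb E|\lambda|+\delta+Ct\Delta(t)+o(1).$$

**Step 2: Uniformity over $\Psi$.** By McDiarmid's inequality, for large $d$ the event
$$\mathcal E_\psi=\Big\{F_\psi\le\mathbb E|\lambda|+2\delta+Ct\Delta(t),\ \ \sum_i\lambda_i^2\le3n\Big\}$$
has probability at least $1/2$. Apply the same inequality to the Hamming distance from $\mathcal E_\psi$. With probability at least $1-e^{-2\iota n}$, changing at most $2\sqrt\iota\,n$ examples puts the sample in $\mathcal E_\psi$. W.h.p. this holds for all $\psi\in\Psi$ at once.

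If both samples satisfy $\sum\lambda_i^2\le3n$, Cauchy–Schwarz shows that such a change alters $F_\psi$ by at most $C\iota^{1/4}$. Hence, w.h.p.,
$$\max_{\psi\in\Psi}F_\psi\le\mathbb E|\lambda|+2\delta+Ct\Delta(t)+C\iota^{1/4}.$$

**Step 3: Evaluation at $\hat f$.** We have $\mu\in\mathcal M$ and $[\hat f(x_i)]=y_i$. By Hoeffding's inequality and a union bound, w.h.p. every $\psi\in\Psi$ satisfies
$$F_\psi\ge\mathbb E|\lambda|+t\,\mathbb E_x\psi\,(f^\star-[\hat f])-C\sqrt\iota .$$
Combining the last two displays,
$$\max_{\psi\in\Psi}\mathbb E_x\psi\,(f^\star-[\hat f])\le C\Delta(t)+\frac{2\delta+C\iota^{1/4}}t .$$
Choose $t$ first, and then $\delta$ and $\iota$, so that the right side is at most $r$. ∎
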